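\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\BB}{\mathcal B}
\newcommand{\gA}{\mathsf A}
\newcommand{\gM}{\mathsf M}
\newcommand{\gC}{\mathsf C}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Unconditional consensus with transmission and reaction delays:
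the threshold is $1/e$ for generic influence functions in dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hegselmann--Krause model in which each agent perceives its own opinion with a reaction delay $\sigma$ and the other opinions with a total delay $\tau\ge\sigma$. The influence function $\psi$ is continuous, positive and nonincreasing, with $\psi(0)=1$. Linear theory suggests that consensus is reached for every $\tau$ when $\sigma\le 1/2$. We show that this is false in general. If $\sigma>1/e$ and the dimension is at least two, every $\psi$ can be modified beyond an arbitrarily large distance so that, for all sufficiently large populations and delays $\tau$, there is a bounded solution whose diameter stays away from zero. This property survives small perturbations of the influence function. If $\sigma\le 1/e$, all solutions converge exponentially to consensus, in every dimension. Hence, for a Baire generic influence function and in dimension at least two, consensus holds for all transmission delays, population sizes and initial data if and only if $\sigma\le 1/e$.
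\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Let $N\ge2$ agents hold opinions $x_i(t)\in\RR^d$, $i\in[N]:=\{1,\dots,N\}$. Continelli, Haskovec and Pignotti \cite{CHP} studied a version of the Hegselmann--Krause model \cite{HK} in which a message travels for a time $\kappa\ge0$, and its recipient needs a further time $\sigma\ge0$ to act. With $\tau:=\sigma+\kappa$, the system is
\begin{equation}\label{hk}
\dot x_i(t)=\sum_{j:j\ne i}a_{ij}(t)\bigl(x_j(t-\tau)-x_i(t-\sigma)\bigr),\qquad t>0,\quad i\in[N],
\end{equation}
where
\begin{equation}\label{rates}
a_{ij}(t):=\frac{1}{N-1}\,\psi\bigl(|x_j(t-\tau)-x_i(t-\sigma)|\bigr).
\end{equation}
We take the influence function from the class
\[
\PP:=\{\psi\in C([0,\infty)):\ \psi>0,\ \psi\text{ is nonincreasing},\ \psi(0)=1\}.
\]
These are the assumptions of \cite{CHP}, with the time unit fixed by $\psi(0)=1$. Without this normalization, conditions on $\sigma$ become conditions on $\sigma\psi(0)$. We give $\PP$ the topology of uniform convergence on bounded intervals.

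The initial data are continuous trajectories on $[-\tau,0]$. For $\sigma>0$ they determine a unique global solution by successive integrations. For $\sigma=0$ our statements apply to every global solution. We write
\[
d_x(t):=\max_{i,j\in[N]}|x_i(t)-x_j(t)|,\qquad
\Delta^0_x:=\max_{i,j\in[N]}\ \max_{s,t\in[-\tau,0]}|x_i(s)-x_j(t)|.
\]

\begin{defn}\label{def:unc}
The pair $(\psi,\sigma)$ yields \emph{unconditional consensus} in dimension $d$ if $d_x(t)\to0$ as $t\to\infty$ for every $N\ge2$, every $\tau\ge\sigma$ and every solution of \eqref{hk}--\eqref{rates} in $\RR^d$.
\end{defn}

In \cite[Theorem 1.1]{CHP}, consensus is proved under a condition that depends on the initial data and requires $\tau<0.16$. On the other hand, the linear two-agent model in \cite[Section 2]{CHP} is stable for \emph{every} $\tau$ when $\sigma\le1/2$. This raises two questions. Does a short reaction delay guarantee consensus in the nonlinear model, however long the transmission takes? If so, is $1/2$ the threshold? We answer the first question positively and the second negatively.

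\begin{thm}\label{thm:threshold}
There is a dense $G_\delta$ subset $\mathcal G$ of $\PP$ such that, for every $\psi\in\mathcal G$ and every $d\ge2$, the pair $(\psi,\sigma)$ yields unconditional consensus in dimension $d$ if and only if $\sigma\le1/e$.
\end{thm}

The sufficiency holds for all influence functions and in all dimensions, with an estimate independent of $N$ and $d$.

\begin{thm}\label{thm:consensus}
Let $\psi\in\PP$, $0\le\sigma\le1/e$ and $\tau\ge\sigma$. Put $T:=3\tau+1$ and $q:=e^{-1-eT}\psi(3\Delta^0_x)$. For every solution of \eqref{hk}--\eqref{rates} there is $x_\infty\in\RR^d$ such that
\[
|x_i(t)-x_\infty|\le 3\Delta^0_x\,(1-q)^{\lfloor (t-\sigma)/T\rfloor}\qquad\text{for } t\ge\sigma,\ i\in[N].
\]
\end{thm}

The necessity is the main contribution of the paper. It follows from the next result.

\begin{thm}\label{thm:failure}
Let $\psi_0\in\PP$, $r_0>0$, and let $I\subset(1/e,\infty)$ be a compact interval. There exist $\psi_*\in\PP$ with $\psi_*=\psi_0$ on $[0,r_0]$, and constants $\delta>0$, $r_1\ge r_0$, $N_0\ge2$, $\tau_0>\max I$, with the following property. Suppose that $\psi\in\PP$ satisfies $|\psi-\psi_*|\le\delta$ on $[0,r_1]$, and that
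\[
\sigma\in I,\qquad \tau\ge\tau_0,\qquad N\ge N_0,\qquad d\ge2.
\]
Then \eqref{hk}--\eqref{rates} has a bounded solution, defined for all $t\in\RR$, whose diameter is periodic and satisfies $d_x(t)\ge r_0$ for all $t$.
\end{thm}

The neighborhood of $\psi_*$ in Theorem~\ref{thm:failure} contains smooth, strictly decreasing functions, and also functions with a positive lower bound. No arithmetic condition on $N$ or $\tau$ is needed. For $1/e<\sigma\le1/2$, the solutions exist although consensus is linearly stable for all $N$ and $\tau$.

We point out the limits of these results. One cannot take $\mathcal G=\PP$, since $\psi\equiv1$ yields unconditional consensus for all $\sigma\le1/2$; see Section~\ref{sec:toy}. We do not determine the threshold for a prescribed nonconstant function, such as a power law. We also do not decide whether $1/e$ is sharp for $d=1$ or for a fixed $N$. The constants $N_0$ and $\tau_0$ are not explicit, and the solutions in Theorem~\ref{thm:failure} are not claimed to be stable.

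For $\sigma=0$, consensus under a restriction on the delay was obtained in \cite{CPP}. Consensus and flocking without such a restriction were established in \cite{H21,RC,CP}; see \cite{PC} for general networks. For $\sigma=\tau$, flocking conditions for the second-order model are given in \cite{HM,H22}. For linear networks with constant weights, frequency-domain methods give criteria that restrict only the self-delay \cite{TL,MPA}. The closest work on \eqref{hk}--\eqref{rates} with $0<\sigma<\tau$ is \cite{CHP}. Nonconvergent trajectories have recently been found in discrete-time models with heterogeneous interaction radii \cite{ET,HOW}. In our setting all agents obey the same rule.

The constant $1/e$ is the classical oscillation threshold of $\dot y(t)=-y(t-\sigma)$; see \cite{GL}. Positivity properties below this threshold underlie the exponential ordering of Smith and Thieme \cite{ST} and the stability theory of Domoshnitsky and Fridman \cite{DF}. Our proof of Theorem~\ref{thm:consensus} combines this known idea with a contraction argument in the spirit of \cite{H21,RC}.

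Above $1/e$, an agent can overshoot the opinion that it approaches. This does not by itself prevent consensus, as the linear case shows. The difficulty is that the weights cannot be switched at will: all of them are values of one nonincreasing function along the solution itself. We construct a rotating configuration of three groups in which an arbitrarily small overshoot is produced periodically and balances the contraction. To reach all large $\tau$, we use the reappearance of periodic solutions when the delay is increased by a period, as studied in \cite{YP}.

Section~\ref{sec:toy} recalls what happens for constant weights. Theorem~\ref{thm:consensus} is proved in Section~\ref{sec:consensus}, and Theorems~\ref{thm:failure} and~\ref{thm:threshold} in Section~\ref{sec:failure}. The appendix contains a fixed point lemma.

\section{Toy model: constant communication rates}\label{sec:toy}

The following Gershgorin-type argument is standard; compare \cite{TL,MPA}. It shows why simple counterexamples are unavailable for $\sigma\le1/2$. We denote the imaginary unit by $\ii$.

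\begin{prop}\label{prop:linear}
Let $\sigma\le1/2$ and $\tau\ge\sigma$. Let the weights $a_{ij}>0$ in \eqref{hk} be constant, with $a_i:=\sum_{j\ne i}a_{ij}\le1$. Suppose that $x_i(t)=e^{\lambda t}z_i$ is a nonzero solution, where $z_i\in\CC$ and $\Re\lambda\ge0$. Then $\lambda=0$ and $z_1=\dots=z_N$.
\end{prop}

\begin{proof}
Choose $i$ with $|z_i|$ maximal. From
\[
(a_i+\lambda e^{\lambda\sigma})z_i=e^{-\lambda\kappa}\sum_{j\ne i}a_{ij}z_j
\]
we get $|a_i+\lambda e^{\lambda\sigma}|\le a_i$. In particular $|\lambda|\le2$. Writing $\lambda=u+\ii v$, we obtain
\[
(u^2+v^2)e^{u\sigma}+2a_iu\cos(v\sigma)-2a_iv\sin(v\sigma)\le0.
\]
Here $\cos(v\sigma)>0$, and $2a_iv\sin(v\sigma)<v^2$ unless $v=0$. Thus $\lambda=0$. Now $z_i$ is a convex combination, with positive weights, of the other $z_j$. Since its modulus is maximal, all these points coincide.
\end{proof}

The linearization of \eqref{hk}--\eqref{rates} at a constant consensus state is the system with $\psi\equiv1$. There, each difference $w=x_i-x_j$ solves
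\[
\dot w(t)=-w(t-\sigma)-\tfrac1{N-1}w(t-\tau).
\]
Proposition~\ref{prop:linear}, applied to $z=(1,-1,0,\dots,0)$, shows that all characteristic roots have negative real part when $\sigma\le1/2$. Hence $w$ decays exponentially. The proposition also excludes rigid rotations $x_i(t)=e^{\ii\Omega t}z_i$ of the nonlinear planar system in this range, since their weights are constant. The rotating solutions of Section~\ref{sec:failure} therefore need an internal oscillation.

\section{Asymptotic consensus for \texorpdfstring{$\sigma\le1/e$}{sigma <= 1/e}}\label{sec:consensus}

In this section we fix a solution under the assumptions of Theorem~\ref{thm:consensus}. We set $a_i(t):=\sum_{j\ne i}a_{ij}(t)\le1$.

\subsection{Auxiliary results}

For $t\ge0$ define the extrapolated opinions $y_i:=x_i+\dot x_i/e$. They are continuous, and
\begin{equation}\label{xy}
\dot x_i=e\,(y_i-x_i).
\end{equation}
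We integrate \eqref{xy} over $[t-\sigma,t]$ to express $x_i(t)$, and use \eqref{hk} for $\dot x_i(t)$. For $t\ge\sigma$ this gives
\begin{equation}\label{convex}
y_i(t)=\int_{t-\sigma}^t e^{1-e(t-s)}y_i(s)\,\dd s
+\Bigl(e^{-e\sigma}-\frac{a_i(t)}e\Bigr)x_i(t-\sigma)
+\frac1e\sum_{j\ne i}a_{ij}(t)x_j(t-\tau).
\end{equation}
All coefficients are nonnegative because $\sigma\le1/e$. The values of $y_i$ on the right carry total weight $1-e^{-e\sigma}$, and the values of $x$ carry total weight $e^{-e\sigma}\ge1/e$. Thus \eqref{convex} is a convex combination.

For $t\ge\sigma$, let $\KK(t)$ be the convex hull of the compact set
\[
\{x_i(s):i\in[N],\ t-\tau\le s\le t\}\cup\{y_i(s):i\in[N],\ t-\sigma\le s\le t\}.
\]

\begin{lem}\label{lem:hull}
We have $\KK(t)\subset\KK(t_0)$ for $t\ge t_0\ge\sigma$, and $\diam\KK(\sigma)\le3\Delta^0_x$.
\end{lem}

\begin{proof}
Let $\ell$ be an affine function that is positive on $\KK(t_0)$. The functions $X_i:=\ell(x_i)$ and $Y_i:=\ell(y_i)$ also satisfy \eqref{xy} and \eqref{convex}. Suppose that $t_1>t_0$ is the first time at which one of them vanishes. On $[t_0,t_1]$ we have $\dot X_i\ge-eX_i$, so $X_i(t_1)>0$ for every $i$. Then \eqref{convex} gives $Y_i(t_1)>0$ for every $i$, a contradiction. The inclusion follows, since $\KK(t_0)$ is the intersection of the open half-spaces containing it.

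On $[0,\sigma]$, equation \eqref{hk} gives $|\dot x_i|\le\Delta^0_x$. Hence $x_i$ and $y_i$ stay within distance $(\sigma+1/e)\Delta^0_x$ of $x_i(0)$ on this interval. Therefore $\diam\KK(\sigma)\le(1+4/e)\Delta^0_x\le3\Delta^0_x$.
\end{proof}

\begin{lem}\label{lem:contract}
For $t_0\ge\sigma$ we have $\diam\KK(t_0+T)\le(1-q)\diam\KK(t_0)$.
\end{lem}

\begin{proof}
Put $\underline\psi:=\psi(3\Delta^0_x)$ and $\bar x:=N^{-1}\sum_jx_j(t_0)$. By Lemma~\ref{lem:hull}, $a_{ij}(t)\ge\underline\psi/N$ for $t\ge\sigma$. Let $\ell$ be affine and nonnegative on $\KK(t_0)$, and define $X_i,Y_i$ as before. By Lemma~\ref{lem:hull}, \eqref{xy} and \eqref{convex},
\[
\dot X_i(t)+eX_i(t)=eY_i(t)\ge\frac{\underline\psi}{N}\sum_{j\ne i}X_j(t-\tau)\ge0\qquad\text{for }t\ge t_0.
\]
Thus $Z_i(t):=e^{e(t-t_0)}X_i(t)$ is nondecreasing on $[t_0,\infty)$, and
\[
\dot Z_i(t)\ge\frac{\underline\psi}{N}\sum_{j\ne i}X_j(t_0)\qquad\text{for }t\ge t_0+\tau.
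\]
Since $Z_i(t_0+\tau)\ge X_i(t_0)$, we obtain $Z_i(t)\ge\underline\psi\,\ell(\bar x)$ for $t\ge t_0+\tau+1$. Hence $X_i\ge eq\,\ell(\bar x)$ on $[t_0+\tau+1,t_0+T]$. By \eqref{convex}, $Y_i\ge q\,\ell(\bar x)$ on $[t_0+2\tau+1,t_0+T]$.

It follows that $\ell(z)\ge q\,\ell(\bar x)$ for every $z\in\KK(t_0+T)$. As $\ell$ was arbitrary, the point $(z-q\bar x)/(1-q)$ lies in $\KK(t_0)$. Thus $\KK(t_0+T)\subset q\bar x+(1-q)\KK(t_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consensus}}

\begin{proof}
By the two lemmas, the compact sets $\KK(t)$ are nested and
\[
\diam\KK(t)\le3\Delta^0_x(1-q)^{\lfloor(t-\sigma)/T\rfloor}.
\]
Their intersection is a single point $x_\infty$, and $\KK(t)$ contains both $x_\infty$ and $x_i(t)$.
\end{proof}

\section{Failure of consensus for \texorpdfstring{$\sigma>1/e$}{sigma > 1/e}}\label{sec:failure}

We identify a plane in $\RR^d$ with $\CC$ and divide the agents into three groups $\gA,\gM,\gC$. The members of each group share one trajectory. Here is an informal description of the solution.

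The groups revolve slowly around the origin. The transmission time is slightly shorter than a whole number of revolutions. The delayed position of a group, which we call its \emph{image}, therefore lies a little ahead of the group. Group $\gA$ pursues its own image, which causes a small inward drift. The small group $\gM$ sits near the image of $\gA$. The distant group $\gC$ oscillates, and once per period it pulls $\gM$ forward and inward. On its return $\gM$ overshoots, backward and outward. The influence function drops at the distance between $\gA$ and the image of $\gM$, so that $\gA$ feels $\gM$ essentially only during the overshoot. The resulting outward pull cancels the inward drift.

Fix $\psi_0$, $r_0$ and $I$ as in Theorem~\ref{thm:failure}. Until the last step of its proof, we assume that $\max I\le2\min I$.

\subsection{Auxiliary results}

Choose $a\in(0,1)$ with $1/e<a\min I<1/2$. Then
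\begin{equation}\label{a}
1/e<a\sigma<1\qquad\text{for }\sigma\in I.
\end{equation}
Choose an integer $n_0\ge2$ with $(ea\min I)^{n_0-1}>4e^2$.

At $s=0$, the equation $\ii k e^{\ii ks}+\frac12=e^{\ii\theta_0}$ has the real solution $(k,\theta_0)=(\sqrt3/2,\pi/3)$. The implicit function theorem applies there, since $\ii$ and $\ii e^{\ii\pi/3}$ are linearly independent over $\RR$. Set $s=m\sigma$ and $\omega=mk$. For each small $m>0$ we obtain continuous functions $\omega=\omega(\sigma)$ and $\theta_0=\theta_0(\sigma)$ on $I$ such that
\begin{equation}\label{hopf}
\ii\omega e^{\ii\omega\sigma}+\frac m2=me^{\ii\theta_0},\qquad
\frac34m<\omega<m,\qquad 0<\theta_0<\frac\pi2.
\end{equation}
We fix $m$ so small that, in addition,
\begin{equation}\label{m}
m<(1-a)\psi_0(r_0),\qquad 2m\max I<1,\qquad \frac{2\pi}{m}\ge(n_0+2)\max I.
\end{equation}

For a $2\pi$-periodic function $g$, we denote its mean by $\langle g\rangle$ and put
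\[
g^-(t):=g(t-\omega\sigma),\qquad g^+(t):=g(t-\omega\sigma+\theta_0).
\]
This notation is also used for $g=\cos$ and $g=\sin$. On real $2\pi$-periodic $C^1$ functions, define
\[
L_0g:=\omega\dot g-m(g^+-g^-),\qquad L_1g:=L_0g-\frac m2g^-.
\]

\begin{lem}\label{lem:clock}
Let $\sigma\in I$. The Fourier multiplier of $L_0$ vanishes exactly at the frequency $0$. That of $L_1$ vanishes exactly at the frequencies $\pm1$.
\end{lem}

\begin{proof}
At frequency $n\in\ZZ$ the multipliers are $e^{-\ii n\omega\sigma}\ell_n$ and $e^{-\ii n\omega\sigma}(\ell_n-m/2)$, where
\[
\ell_n=\ii n\omega e^{\ii n\omega\sigma}+m-me^{\ii n\theta_0}.
\]
We have $\ell_0=0$, and $\ell_{\pm1}=m/2$ by \eqref{hopf}. For $n\ne0$,
\[
|\ii n\omega e^{\ii n\omega\sigma}+m|^2\ge m^2+n^2\omega^2(1-2m\sigma)>m^2,
\]
so $\ell_n\ne0$. For $|n|\ge2$ we have $|\ell_n-m/2|\ge2\omega-\frac32m>0$.
\end{proof}

We shall use the smooth functions
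\[
B(s):=\begin{cases}e^{1/s},&s<0,\\0,&s\ge0,\end{cases}\qquad
\chi(s):=B\bigl(s+\cos(m/8)\bigr),\qquad Q(s):=4s^3-3s.
\]
Both $B$ and $\chi$ are nonincreasing, take values in $[0,1)$ and vanish on $[0,\infty)$. Moreover, $B'<0$ on $(-\infty,0)$, and $Q(\cos t)=\cos3t$.

The next lemma provides the overshoot. It is the reason for the assumption $\sigma>1/e$. Its proof is a quantitative form of a classical oscillation argument \cite{GL}.

\begin{lem}\label{lem:overshoot}
For $\sigma\in I$, the equation $\omega\dot y=-ay^-$ has no nonzero $2\pi$-periodic solution. The equation
\[
\omega\dot y=-ay^-+\chi(\cos^+)
\]
has a unique $2\pi$-periodic solution $y_*$. This solution is real, and $\min y_*<0$.
\end{lem}

\begin{proof}
If $\ii\xi+ae^{-\ii\xi\sigma}=0$ with $\xi\in\RR$, then $|\xi|=a$ and $\cos(a\sigma)=0$, contrary to \eqref{a}. This proves the first assertion. The Fredholm alternative gives a unique periodic solution $y_*$, which is real by uniqueness.

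Suppose that $y_*\ge0$, and put $P:=2\pi/\omega\ge(n_0+2)\sigma$. Modulo $P$, the function $t\mapsto\chi(\cos^+(\omega t))$ is positive exactly on an interval of length $m/(4\omega)<1/3<\sigma$. Hence a suitable translate $Y$ of $t\mapsto y_*(\omega t)$ satisfies
\begin{equation}\label{free}
\dot Y(t)=-aY(t-\sigma)\qquad\text{for }0\le t\le P-\sigma.
\end{equation}
In particular, $Y$ is nonincreasing on $[0,P-\sigma]$. With $q_n:=(ea\sigma)^{n-1}$, we claim that
\begin{equation}\label{ratio}
Y(t-\sigma)\ge q_nY(t)\qquad\text{for }n\sigma\le t\le P-\sigma,\quad n\ge1.
\end{equation}
For $n=1$ this follows from monotonicity. If it holds for $n$, then $\dot Y\le-aq_nY$ on $[n\sigma,P-\sigma]$. Integrating and using $e^{a\sigma q_n}\ge ea\sigma q_n$ proves it for $n+1$.

On the other hand, integration of \eqref{free} over $[t,t+\sigma/2]$ gives
\[
Y(t)\ge\frac{a\sigma}2\,Y(t-\sigma/2)\qquad\text{for }\sigma\le t\le P-\tfrac32\sigma.
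\]
We apply this twice and then use \eqref{ratio}, obtaining $Y(n_0\sigma)\ge(a\sigma/2)^2q_{n_0}Y(n_0\sigma)$. The factor exceeds $1$ by the choice of $n_0$. Thus $Y(n_0\sigma)=0$, and $Y$ vanishes on $[n_0\sigma,P-\sigma]$. This interval has length at least $\sigma$, so \eqref{free} propagates the vanishing backward to $[-\sigma,P-\sigma]$. Hence $y_*\equiv0$, which is impossible because the forcing is nonzero.
\end{proof}

\subsection{The influence function and the profile equations}

For small $\eps>0$, put
\[
\Lambda:=5\sqrt3\,\eps^{-3},\qquad g_\eps(s):=5m-\frac m2s+\eps Q(s).
\]
We define $\phi_\eps$ by the following table, and by affine interpolation on the gaps. The last column lists the interactions for which each interval will be used; $JK$ stands for the action of group $K$ on group $J$.
\begin{equation}\label{phi}
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
r&\phi_\eps(r)&\text{pairs}\\\hline
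{[0,\sqrt\eps\,r_0]}&\psi_0(r/\sqrt\eps)&\gM\gA\\
{[3,7]}&m/(1-a)&\gC\gC\\
{[9,11]}&\eps^2/a&\gA\gA,\ \gM\gM\\
{[19,21]}&\eps^2B\bigl((r-20)/\eps\bigr)+\eps^{5/2}&\gA\gM\\
{[\Lambda-7,\Lambda+2]}&g_\eps(r-\Lambda)/(ar)&\gC\gM,\ \gC\gA\\
{[\Lambda+3,\infty)}&\eps\chi(r-\Lambda-5)/\bigl((1-a)r\bigr)+\eps^9&\gM\gC,\ \gA\gC
\end{array}
\end{equation}
For small $\eps$, the function $g_\eps$ is decreasing on $[-7,2]$, with values in $[3m,9m]$. Each row is therefore positive and nonincreasing. The first row dominates the second by \eqref{m}. The values in the fourth row lie in $[\eps^{5/2},\eps^2+\eps^{5/2}]$, those in the fifth have exact order $\eps^3$, and those in the last are $O(\eps^4)$. Since $a<1$, it follows that $\phi_\eps\in\PP$ for small $\eps$. Note that $\phi_\eps$ does not depend on $\sigma\in I$.

Consider now \eqref{hk}--\eqref{rates} with an influence function $\phi$. If group $K$ has $N_K$ members, its weight in the equation of group $J$ is
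\begin{equation}\label{weights}
w_{JK}=\frac{N_K}{N-1}\quad(J\ne K),\qquad w_{JJ}=\frac{N_J-1}{N-1}.
\end{equation}
We look for solutions of the form
\begin{equation}\label{wave}
x_J(t)=e^{\ii\Omega t}z_J(\lambda t),\qquad J\in\{\gA,\gM,\gC\},
\end{equation}
with $\Omega\in\RR$, $\lambda>0$ and $2\pi$-periodic profiles $z_J$. Suppose that $\gamma,\theta\in\RR$ satisfy
\begin{equation}\label{closing}
\Omega\kappa+\gamma\in2\pi\ZZ,\qquad\lambda\kappa+\theta\in2\pi\ZZ.
\end{equation}
Substitution shows that \eqref{wave} is a solution precisely when
\begin{equation}\label{profile}
\lambda\dot z_J=F_J:=e^{-\ii\Omega\sigma}\sum_Kw_{JK}\,\phi(|E_{JK}|)E_{JK}-\ii\Omega z_J,
\end{equation}
where
\[
E_{JK}(t):=e^{\ii\gamma}z_K(t-\lambda\sigma+\theta)-z_J(t-\lambda\sigma).
\]
We first study \eqref{profile} with $\gamma$ and $\theta$ as unknowns. Conditions \eqref{weights} and \eqref{closing} will be imposed at the end.

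Let $\mathcal X$ be the real Banach space of tuples
\[
U=(u,y,v,\rho,\vartheta,\alpha,\beta,\zeta),
\]
where $u,y,v$ are complex $2\pi$-periodic $C^1$ functions, the other five entries are real numbers, and
\begin{equation}\label{constraints}
\langle u\rangle=0,\qquad\langle\Im v\rangle=0,\qquad
\langle(\Re v)\cos\rangle=\langle(\Re v)\sin\rangle=0.
\end{equation}
Its norm is the maximum of the norms of the entries. Let $\mathcal Y$ be the space of triples of complex continuous $2\pi$-periodic functions, with the supremum norm. Define $D:\mathcal X\to\mathcal Y$ by $DU:=(\dot u,\dot y,\dot v)$. Differentiation of periodic functions is Fredholm of index zero. We have added five real unknowns and five independent real constraints, so $D$ also has index zero.

To $U\in\mathcal X$ we associate the numbers
\[
b:=10+\eps\beta,\qquad\gamma:=\frac{\eps^3}{1+\eps^2\zeta},\qquad R:=\frac b\gamma,\qquad
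\theta:=\theta_0+\eps\vartheta,\qquad\nu:=\nu_0e^{\ii\eps\alpha},
\]
where $\nu_0:=\ii e^{\ii\pi/3}=(-\sqrt3+\ii)/2$, and the profiles
\begin{equation}\label{ansatz}
\begin{aligned}
z_\gA&:=R+\eps^5\Re u+\ii\eps^4\Im u,\\
z_\gM&:=e^{\ii\gamma}R+\eps\nu y,\\
z_\gC&:=e^{\ii\gamma}R+\nu(\Lambda+\rho\cos+\,\eps v).
\end{aligned}
\end{equation}
On each bounded subset of $\mathcal X$, these are well defined for small $\eps$. Equation \eqref{profile} is then equivalent to $DU=\NN(U)$, where
\begin{equation}\label{N}
\NN(U):=\frac1\lambda\Bigl(\eps^{-5}\Re F_\gA+\ii\eps^{-4}\Im F_\gA,\ \ \eps^{-1}\bar\nu F_\gM,\ \
\eps^{-1}(\bar\nu F_\gC+\lambda\rho\sin)\Bigr).
\end{equation}
Given $\mu>0$, we write $\NN_{\eps,\sigma}$ for this map at the reference values
\begin{equation}\label{reference}
\phi=\phi_\eps,\quad\lambda=\omega(\sigma),\quad\Omega=\eps^5,\quad
w_{J\gA}=a,\quad w_{J\gM}=\mu\eps^2,\quad w_{J\gC}=1-a-\mu\eps^2.
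\end{equation}

\subsection{The limit system}

With the abbreviations
\[
H:=B\bigl(2\beta+\Im(\nu_0y^+)\bigr),\qquad p:=e^{-\ii\pi/3}(\beta-10\ii\alpha),
\]
consider the system
\begin{align}
\omega\dot u&=\mu H\Re(\nu_0y^+)-5+\ii(20\mu H-10\zeta),\label{limA}\\
\omega\dot y&=-ay^-+\chi(\rho\cos^+),\label{limM}\\
\omega\dot v&=m(v^+-v^-)+\frac m2\Re v^-+mp-m\rho\vartheta\sin^+-\,Q(\rho\cos^-).\label{limC}
\end{align}
After division by $\omega$, we write it as $DU=\NN_{0,\sigma}(U)$. The term $-5$ in \eqref{limA} is the inward drift of $\gA$, and the term before it is the radial pull of $\gM$.

\begin{lem}\label{lem:limit}
Fix $\mu>0$. As $\eps\to0$, we have $\NN_{\eps,\sigma}(U)\to\NN_{0,\sigma}(U)$ in $\mathcal Y$, uniformly for $\sigma\in I$ and for $U$ in any bounded subset of $\mathcal X$ on which $|\rho|\le3/2$.
\end{lem}

\begin{proof}
All error terms below are uniform in $t$, $\sigma$ and $U$. We have $R=O(\eps^{-3})$ and
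\[
(e^{\ii\gamma}-1)R=\ii b-5\eps^3+O(\eps^4),\qquad
\ii b\bar\nu=5-5\sqrt3\,\ii+\eps p+O(\eps^2).
\]
Since $\gamma\Lambda=5\sqrt3+O(\eps^2)$, it follows that
\[
(e^{\ii\gamma}-1)(e^{\ii\gamma}R+\nu\Lambda)=\ii b+\ii\gamma\Lambda\nu+O(\eps^3)=\nu\bigl(5+\eps p+O(\eps^2)\bigr).
\]
For $g=y$ and $g=v$, the $C^1$ bound gives $g(t-\omega\sigma+\theta)=g^+(t)+O(\eps)$. Also,
\[
\cos(t-\omega\sigma+\theta)=\cos^+(t)-\eps\vartheta\sin^+(t)+O(\eps^2).
\]
Inserting \eqref{ansatz} into the definition of $E_{JK}$, we find
\begin{align*}
E_{\gA\gA}&=\ii b-5\eps^3+O(\eps^4),\\
E_{\gA\gM}&=2\ii b+\eps\nu_0y^++O(\eps^2),\\
E_{\gA\gC}&=\nu\bigl(\Lambda+10-5\sqrt3\,\ii+\rho\cos^++\,O(\eps)\bigr),\\[1mm]
E_{\gM\gA}&=-\eps\nu y^-+O(\eps^4),\\
E_{\gM\gM}&=10\ii+O(\eps),\\
E_{\gM\gC}&=\nu\bigl(\Lambda+5+\rho\cos^++\,O(\eps)\bigr),\\[1mm]
E_{\gC\gA}&=-\nu\bigl(\Lambda+\rho\cos^-+\,\eps v^-+O(\eps^4)\bigr),\\
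E_{\gC\gM}&=-\nu\bigl(\Lambda-5+5\sqrt3\,\ii+\rho\cos^-+\,O(\eps)\bigr),\\
E_{\gC\gC}&=\nu\bigl(5+\rho(\cos^+-\cos^-)+\eps(p+v^+-v^--\rho\vartheta\sin^+)+O(\eps^2)\bigr).
\end{align*}
For bounded $\xi\in\CC$,
\[
|\Lambda+\xi|=\Lambda+\Re\xi+O(\eps^3),\qquad\frac{\Lambda+\xi}{|\Lambda+\xi|}=1+O(\eps^3).
\]
Moreover, the real part of \eqref{hopf}, together with $\omega\sigma<m\sigma<1/2$, gives
\[
|e^{\ii\theta_0}-1|^2=1+\frac{2\omega}m\sin(\omega\sigma).
\]
The choice of $n_0$ and $a\min I<1/2$ force $(e/2)^{n_0-1}>4e^2$, so $n_0\ge13$. Thus $m\sigma\le2\pi/15<0.42$ by \eqref{m}. Taking moduli in \eqref{hopf} gives $k^2-k\sin(km\sigma)=3/4$ for $k=\omega/m$, and $k<1$ then yields $k\sin(\omega\sigma)<1/4$. Hence $|e^{\ii\theta_0}-1|^2<3/2$, and
\[
|\rho(\cos^+-\cos^-)|\le(3/2)^{3/2}<2.
\]
It follows that, for small $\eps$, every $|E_{JK}|$ lies in the interval assigned to it in \eqref{phi}. In addition, $|E_{\gA\gC}|\ge\Lambda+8$.

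\emph{Group $\gA$.} We have $|E_{\gA\gM}|=20+\eps\bigl(2\beta+\Im(\nu_0y^+)\bigr)+O(\eps^2)$. Therefore
\[
\phi_\eps(|E_{\gA\gM}|)=\eps^2\bigl(H+O(\eps^{1/2})\bigr),
\]
where the error is real. Also $\phi_\eps(|E_{\gA\gC}|)=\eps^9$. The sum in \eqref{profile} thus equals
\[
\ii\eps^2b-5\eps^5+\mu\eps^4\bigl(H+O(\eps^{1/2})\bigr)E_{\gA\gM}+O(\eps^6).
\]
The factor $e^{-\ii\Omega\sigma}$ changes this by $O(\eps^7)$, and $\ii\Omega z_\gA=\ii\eps^2b+\ii\eps^4b\zeta+O(\eps^9)$. We obtain
\begin{align*}
\Re F_\gA&=\eps^5\bigl(\mu H\Re(\nu_0y^+)-5+O(\eps^{1/2})\bigr),\\
\Im F_\gA&=\eps^4\bigl(20\mu H-10\zeta+O(\eps^{1/2})\bigr).
\end{align*}
This gives \eqref{limA}.

\emph{Group $\gM$.} Since $|E_{\gM\gA}|/\sqrt\eps\to0$, continuity of $\psi_0$ at $0$ gives $\phi_\eps(|E_{\gM\gA}|)=1+o(1)$. The contribution of $\gA$ is therefore $-\eps\nu ay^-+o(\eps)$. That of $\gM$ is $O(\eps^4)$, and that of $\gC$ is $\eps\nu\chi(\rho\cos^+)+O(\eps^2)$. As $\Omega z_\gM=O(\eps^2)$ and $e^{-\ii\Omega\sigma}=1+O(\eps^5)$, we get \eqref{limM}.

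\emph{Group $\gC$.} The contribution of $\gA$ is
\[
-\nu\Bigl(5m-\frac m2\rho\cos^--\,\eps\frac m2\Re v^-+\eps Q(\rho\cos^-)\Bigr)+O(\eps^2).
\]
That of $\gC$ is $mE_{\gC\gC}+O(\eps^2)$. The contribution of $\gM$ and the corrections involving $\Omega$ are $O(\eps^2)$. The terms $5m$ cancel, and the remaining part of $\bar\nu F_\gC$ of order one is
\[
\rho\Bigl(m(\cos^+-\cos^-)+\frac m2\cos^-\Bigr)=-\omega\rho\sin,
\]
because $L_1\cos=0$. This part cancels in \eqref{N}. The coefficient of $\eps$ is the right-hand side of \eqref{limC}.
\end{proof}

The map $\NN_{0,\sigma}$ consists of fixed translations and smooth pointwise operations. It is therefore Fr\'echet differentiable, even for the supremum norm. By the Arzel\`a--Ascoli theorem, its derivative is a compact operator from $\mathcal X$ to $\mathcal Y$.

\begin{lem}\label{lem:nondeg}
For every $\sigma\in I$ there are $\mu>0$ and $U_*\in\mathcal X$, with $\rho=1$, such that $DU_*=\NN_{0,\sigma}(U_*)$ and $D-\NN_{0,\sigma}'(U_*)$ is invertible.
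\end{lem}

\begin{proof}
Take $\rho=1$, $\vartheta=\alpha=\beta=0$, and $y=y_*$ from Lemma~\ref{lem:overshoot}. Then \eqref{limM} holds. For real $v$, equation \eqref{limC} reads $L_1v(t)=-\cos3(t-\omega\sigma)$. By Lemma~\ref{lem:clock} it has a real solution containing only the frequencies $\pm3$. This solution satisfies \eqref{constraints}.

Now $H=B(y_*^+/2)$ and $\Re(\nu_0y_*^+)=-\frac{\sqrt3}2y_*^+$. The function $-y_*B(y_*/2)$ is nonnegative, and it is not identically zero because $\min y_*<0$. We may thus set
\[
\mu:=\frac{10}{\sqrt3\,\langle-y_*B(y_*/2)\rangle}>0,\qquad\zeta:=2\mu\langle H\rangle.
\]
The right-hand side of \eqref{limA} then has mean zero, so \eqref{limA} has a periodic solution $u$ with $\langle u\rangle=0$. This defines $U_*$.

The operator $D-\NN_{0,\sigma}'(U_*)$ is Fredholm of index zero, so it suffices to prove that it is injective. Let $\hat U$, with entries marked by hats, be in its kernel. Since $sQ'(s)=6s+3Q(s)$, the linearization of \eqref{limC} is
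\begin{equation}\label{linC}
L_1\Re\hat v+\ii L_0\Im\hat v
=me^{-\ii\pi/3}(\hat\beta-10\ii\hat\alpha)-m\hat\vartheta\sin^+-\,\hat\rho\bigl(6\cos^-+\,3Q(\cos^-)\bigr).
\end{equation}
By Lemma~\ref{lem:clock}, the first harmonic of its real part gives $m\hat\vartheta\sin^++\,6\hat\rho\cos^-=0$. The functions $\sin^+$ and $\cos^-$ are linearly independent because $\cos\theta_0\ne0$. Hence $\hat\vartheta=\hat\rho=0$.

The linearization of \eqref{limM} is now $\omega\dot{\hat y}=-a\hat y^-$, so $\hat y=0$ by Lemma~\ref{lem:overshoot}. Next, the mean of the real part of the linearization of \eqref{limA} gives
\[
\sqrt3\,\mu\hat\beta\,\langle y_*B'(y_*/2)\rangle=0.
\]
The mean in this formula is positive, since $y_*B'(y_*/2)$ is positive where $y_*<0$ and zero elsewhere. Thus $\hat\beta=0$. What remains of that equation is $\omega\dot{\hat u}=-10\ii\hat\zeta$. Periodicity and \eqref{constraints} give $\hat\zeta=0$ and $\hat u=0$.

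Finally, the imaginary part of \eqref{linC} is $L_0\Im\hat v=-5m\hat\alpha$. Taking the mean yields $\hat\alpha=0$. Then $L_0\Im\hat v=L_1\Re\hat v=0$, and $\hat v=0$ follows from Lemma~\ref{lem:clock} and \eqref{constraints}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:failure}}

\begin{proof}
\emph{Step 1: choice of $\eps$.} For $\sigma_*\in I$, take $\mu$ and $U_*$ from Lemma~\ref{lem:nondeg}. Let the ball $\BB$ and the number $\eta>0$ be given by Lemma~\ref{lem:fixed}, applied to $\NN_{0,\sigma_*}$. On $\BB$ we have $|\rho|\le3/2$, and the functions $u,y,v$ are uniformly Lipschitz. With $\mu$ kept fixed, $\NN_{0,\sigma}(U)$ is therefore continuous in $\sigma$, uniformly for $U\in\BB$. By Lemma~\ref{lem:limit}, there are a neighborhood $V$ of $\sigma_*$ in $I$ and $\eps_0>0$ such that
\begin{equation}\label{half}
\|\NN_{\eps,\sigma}(U)-\NN_{0,\sigma_*}(U)\|\le\eta/2\qquad\text{for }U\in\BB,\ \sigma\in V,\ 0<\eps\le\eps_0.
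\end{equation}
Finitely many of these neighborhoods cover $I$. Fix $\eps\in(0,1)$ so small that $\phi_\eps\in\PP$ and that, for each member of the cover, \eqref{half} holds, $\mu\eps^2<1-a$, and $|z_\gC-z_\gM|\ge r_0$ for all $U\in\BB$. The last requirement can be met because $\Lambda\to\infty$. Define
\[
\psi_*(r):=\phi_\eps(\sqrt\eps\,r).
\]
Then $\psi_*\in\PP$ and $\psi_*=\psi_0$ on $[0,r_0]$. It suffices to find $\delta,r_1,N_0,\tau_0$ for each member $V$ of the cover, and then take the most restrictive values.

\emph{Step 2: perturbation of the reference values.} From now on $\eps$ is fixed. For $U\in\BB$, the profiles \eqref{ansatz} are uniformly bounded and uniformly Lipschitz. In particular, $|E_{JK}|\le\sqrt\eps\,r_1$ for some $r_1\ge r_0$, whatever the values of $\lambda$ and $\sigma$. The function $\phi_\eps$ is uniformly continuous on $[0,\sqrt\eps\,r_1]$.

By \eqref{N} and \eqref{half}, there is thus $\delta\in(0,m/4)$ with the following property. Suppose that $\lambda$, $\Omega$ and all $w_{JK}$ are within $\delta$ of their values in \eqref{reference}, and that $|\phi-\phi_\eps|\le\delta$ on $[0,\sqrt\eps\,r_1]$. Then
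\begin{equation}\label{full}
\|\NN(U)-\NN_{0,\sigma_*}(U)\|\le\eta\qquad\text{for }U\in\BB,\ \sigma\in V.
\end{equation}
If $|\psi-\psi_*|\le\delta$ on $[0,r_1]$, then $\phi(r):=\psi(r/\sqrt\eps)$ meets the requirement on $\phi$.

\emph{Step 3: the population size and the transmission delay.} Put
\[
N_\gA:=\lfloor aN\rfloor,\qquad N_\gM:=\lfloor\mu\eps^2N\rfloor,\qquad N_\gC:=N-N_\gA-N_\gM.
\]
For $N\ge N_0$, with $N_0$ large, the groups are nonempty and the weights \eqref{weights} are within $\delta$ of their reference values. Given $\sigma\in V$ and $\kappa=\tau-\sigma>0$, let the frequencies depend on the unknown $U$ through
\[
\lambda(U):=\frac1\kappa\Bigl(2\pi\Bigl\lfloor\frac{\omega\kappa}{2\pi}\Bigr\rfloor-\theta(U)\Bigr),\qquad
\Omega(U):=\frac1\kappa\Bigl(2\pi\Bigl\lfloor\frac{\eps^5\kappa}{2\pi}\Bigr\rfloor-\gamma(U)\Bigr).
\]
These functions are continuous in $U$ and satisfy \eqref{closing} identically. They differ from $\omega$ and $\eps^5$ by $O(1/\kappa)$, uniformly for $U\in\BB$ and $\sigma\in V$. Hence, for $\tau\ge\tau_0$ with $\tau_0$ large, the map \eqref{N} with these frequencies satisfies \eqref{full}.

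The closure of $\BB$ for the supremum norm is compact. The map $\NN$ is continuous on this closure, because it involves no derivatives and translation is jointly continuous in the function and the shift. Thus $\NN:\BB\to\mathcal Y$ is continuous and has relatively compact range. Lemma~\ref{lem:fixed} gives $U\in\BB$ with $DU=\NN(U)$.

The associated functions \eqref{wave} solve the system with influence function $\phi$. Consequently,
\[
x_i(t):=\eps^{-1/2}e^{\ii\Omega t}z_J(\lambda t)\qquad\text{for $i$ in group $J$}
\]
solves \eqref{hk}--\eqref{rates} with influence function $\psi$, for all $t\in\RR$. This solution is bounded. Its diameter has period $2\pi/\lambda$ and is at least $\eps^{-1/2}\min|z_\gC-z_\gM|\ge r_0$.

\emph{Step 4: general intervals.} Write $I=I_1\cup\dots\cup I_k$, with compact intervals satisfying $\max I_j\le2\min I_j$. Start from $(\psi^{(0)},r^{(0)}):=(\psi_0,r_0)$. For $j=1,\dots,k$, apply the case already proved to $\psi^{(j-1)}$, $r^{(j-1)}$ and $I_j$. This gives a function $\psi^{(j)}$, a radius $r^{(j)}\ge r^{(j-1)}$ and a tolerance $\delta_j$. By construction, $\psi^{(k)}=\psi^{(j)}$ on $[0,r^{(j)}]$ for every $j$. The theorem follows with $\psi_*=\psi^{(k)}$, $r_1=r^{(k)}$, $\delta=\min_j\delta_j$, and the largest of the constants $N_0$ and $\tau_0$.
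\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
The map $\psi\mapsto\log\psi$ is a homeomorphism of $\PP$ onto a closed subset of the Fr\'echet space $C([0,\infty))$. Hence $\PP$ is a Baire space. For $n\ge2$, let $\mathcal O_n$ be the interior of the set of those $\psi\in\PP$ for which unconditional consensus fails for all $d\ge2$ and all $\sigma\in[1/e+1/n,n]$.

By Theorem~\ref{thm:failure}, each $\psi_0\in\PP$ agrees on any given bounded interval with an element of $\mathcal O_n$. Thus $\mathcal O_n$ is open and dense, and $\mathcal G:=\bigcap_{n\ge2}\mathcal O_n$ is a dense $G_\delta$ set. For $\psi\in\mathcal G$ and $d\ge2$, unconditional consensus fails for every $\sigma>1/e$. It holds for every $\sigma\le1/e$ by Theorem~\ref{thm:consensus}.
\end{proof}

\appendix
\section{A fixed point lemma}

The following is a standard consequence of Schauder's theorem. It requires no differentiability of the perturbed map, which lets us treat influence functions that are merely continuous.

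\begin{lem}\label{lem:fixed}
Let $\mathcal X,\mathcal Y$ be real Banach spaces and let $D:\mathcal X\to\mathcal Y$ be bounded and linear. Let $\NN_0:\mathcal X\to\mathcal Y$ be Fr\'echet differentiable at $U_*$, with compact derivative $S$. Assume that $DU_*=\NN_0(U_*)$ and that $L:=D-S$ is invertible. Then there are $\eta>0$ and a closed ball $\BB$ centered at $U_*$, of radius at most $1/2$, with the following property. If $\NN:\BB\to\mathcal Y$ is continuous, has relatively compact range and satisfies $\|\NN-\NN_0\|\le\eta$ on $\BB$, then $DU=\NN(U)$ for some $U\in\BB$.
\end{lem}

\begin{proof}
By differentiability, we can choose the radius $r\in(0,1/2]$ so small that
\[
\|\NN_0(U)-\NN_0(U_*)-S(U-U_*)\|\le\eta:=\frac{r}{2\|L^{-1}\|}\qquad\text{for }U\in\BB.
\]
The map
\[
U\longmapsto U_*+L^{-1}\bigl(\NN(U)-\NN_0(U_*)-S(U-U_*)\bigr)
\]
then sends $\BB$ continuously into a relatively compact subset of $\BB$. It has a fixed point by Schauder's theorem, and every fixed point satisfies $DU=\NN(U)$.
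\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{CPP} Y.-P. Choi, A. Paolucci and C. Pignotti, Consensus of the Hegselmann--Krause opinion formation model with time delay, \emph{Math. Methods Appl. Sci.} 44 (2021), 4560--4579.

\bibitem{CHP} E. Continelli, J. Haskovec and C. Pignotti, Consensus and flocking with transmission and reaction delays, arXiv:2604.18848 (2026).

\bibitem{CP} E. Continelli and C. Pignotti, Consensus for the Hegselmann--Krause model with time variable time delays, arXiv:2206.12151 (2022).

\bibitem{DF} A. Domoshnitsky and E. Fridman, A positivity-based approach to delay-dependent stability of systems with large time-varying delays, \emph{Systems Control Lett.} 97 (2016), 139--148.

\bibitem{ET} S. R. Etesami and B. Touri, Heterogeneous Hegselmann--Krause dynamics need not converge, arXiv:2610.20783 (2026).

\bibitem{GL} I. Gy\H{o}ri and G. Ladas, \emph{Oscillation Theory of Delay Differential Equations: With Applications}, Clarendon Press, Oxford, 1991.

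\bibitem{H21} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay, \emph{Bull. Lond. Math. Soc.} 53 (2021); arXiv:2010.14071.

\bibitem{H22} J. Haskovec, Flocking in the Cucker--Smale model with self-delay and nonsymmetric interaction weights, arXiv:2108.03725 (2021).

\bibitem{HM} J. Haskovec and I. Markou, Asymptotic flocking in the Cucker--Smale model with reaction-type delays in the non-oscillatory regime, \emph{Kinet. Relat. Models} 13 (2020), 795--813.

\bibitem{HOW} P. Hegarty, D. Ognissanti and E. Wedin, Non-convergence in heterogeneous Hegselmann--Krause dynamics: the bounded influence model, arXiv:2610.37246 (2026).

\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no.~3.

\bibitem{MPA} U. M\"unz, A. Papachristodoulou and F. Allg\"ower, Delay robustness in consensus problems, \emph{Automatica} 46 (2010), 1252--1265.

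\bibitem{PC} A. V. Proskurnikov and G. C. Calafiore, Delay robustness of consensus algorithms: continuous-time theory, \emph{IEEE Trans. Automat. Control} 68 (2023), 5301--5316.

\bibitem{RC} M. Rodriguez Cartabia, Cucker--Smale model with time delay, \emph{Discrete Contin. Dyn. Syst.} 42 (2022), 2409--2432.

\bibitem{ST} H. L. Smith and H. R. Thieme, Monotone semiflows in scalar non-quasi-monotone functional differential equations, \emph{J. Math. Anal. Appl.} 150 (1990), 289--306.

\bibitem{TL} Y.-P. Tian and C.-L. Liu, Consensus of multi-agent systems with diverse input and communication delays, \emph{IEEE Trans. Automat. Control} 53 (2008), 2122--2128.

\bibitem{YP} S. Yanchuk and P. Perlikowski, Delay and periodicity, \emph{Phys. Rev. E} 79 (2009), 046221.

\end{thebibliography}

\end{document}
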